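# On the Separation Distance for Classification in Magnetic Tomography on Three-Dimensional Wire Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.**

We study how well the current in one wire of a cubic network of mesh size $h$ can be classified from the exterior magnetic field. Lowery, Potthast, Vahdati and Holderbaum showed that for general current densities the corresponding classes have distance zero in the data space. On a finite network the distance is positive. We show that for small $h$ it lies between $\exp(-Ch^{-3/2})$ and $\exp(-ch^{-3/2})$. This holds for convex cells, wires away from the boundary, and measurements of all three field components on a fixed open piece of a smooth enclosing surface.

For a spherical cell of radius $a$, observed on a whole concentric sphere whose radius tends to $a$, we also find the *constant*. For a wire at the interior point $x$ the distance is
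$$\exp\Big(-(\kappa+o(1))\,\frac{a^{3/2}-|x|^{3/2}}{h^{3/2}}\Big),\qquad \kappa=\frac{4\sqrt\pi}{3}.$$
For a fixed gap between cell and sensors we obtain explicit bounds for the constant, which do not coincide. The number $\kappa$ is also the exact decay threshold for currents on the infinite network whose magnetic multipoles all vanish.

Finally, for sufficiently dense measurement points on a sphere and polynomially conditioned training currents, we derive the corresponding bounds for the inverse scatter matrix in *Fisher's linear discriminant*.

## 1. Introduction

Magnetic tomography examines a fuel cell through the field which its currents generate outside. For quality control it is often enough to decide whether the current at a given place exceeds a threshold. The accuracy which this decision requires of the measurements is set by the distance between the two classes in the data space.

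In [9] it is shown that this distance is zero when the currents range over $L^2$ and the classes are defined by local averages. The instability of Fisher's linear discriminant for a growing number of measurement points is studied there as well. The loss of stability under refinement is described as exponential, but no rate is proved. The computations in [9] use the cubic wire networks of the finite integration technique [12]. By [6] the field determines the currents on such a network, so the distance is positive. Its size tells us how far the negative results of [9] can be improved by discretization.

Uniqueness is also known for charges [2] and magnetizations [3] which are constant on rectangular blocks. In [3] the stability constant for magnetizations is shown to be unbounded under refinement, and it is expected to grow exponentially in some power of the inverse mesh size. Instability estimates are usually obtained by counting arguments ([10], [14], [7]). For wire networks, counting bounds the smallest singular value from above by $\exp(-ch^{-3/2})$. We know of no earlier lower bound of the same order, nor of a result on the constant.

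This work has three aims. *First*, we construct a current on the infinite network which decays like $\exp(-\kappa|k|^{3/2}+O(|k|))$ and has no magnetic multipoles, and we prove that $\kappa$ cannot be increased.

*Second*, we turn both statements into estimates for the separation distance on finite networks. Their orders agree for convex cells. Their constants agree for a spherical cell with a vanishing gap to the sensors. The exact constant for a fixed gap, or for a box, remains open.

*Third*, we show that of the order of $h^{-3}$ points on a sphere suffice for the same estimates, and we apply this to Fisher's linear discriminant.

Several tools are classical. Testing with harmonic exponentials goes back to [4]. Our basic function is the regularized determinant [13] of the Laplacian on a torus, written with Ewald's splitting [5]. Entire determinants of this type are standard in Floquet theory [8]. The lattice identity which it yields is an analogue of Perelomov's planar identity [11], and we interpolate with it much as the Weierstrass $\sigma$-function is used in [15].

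Section 2 contains the general results on periodic entire functions. In Section 3 we introduce wire networks and prove the decay threshold. The separation distance is estimated in Section 4, with Theorem 4.5 as the main result. Section 5 treats Fisher's linear discriminant.

## 2. Periodic Entire Functions and the Null Cone

In this section we study to what extent a periodic function on $\mathbb C^3$ is controlled by data on the *null cone*
$$\mathcal N:=\{\zeta\in\mathbb C^3:\ \zeta\cdot\zeta=0\}.$$
Dot and cross products are bilinear, $|\cdot|$ is the Hermitian norm, and *periodic* means invariant under $2\pi i\mathbb Z^3$. The positive constants $c,C$ may change from line to line. They are absolute until Section 4.3.

The growth rates which occur are
$$\phi(r):=\kappa r^{3/2},\qquad \psi(s):=\frac{s^3}{12\pi},\qquad \kappa=\frac{4\sqrt\pi}{3}.$$
They satisfy
$$rs\le\phi(r)+\psi(s),\quad\text{with equality for } s=\phi'(r)=\sqrt{4\pi r}.\tag{2.1}$$
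For $w\in\mathbb C^3$ we write $s=|\operatorname{Re}w|$ and $\psi(w):=\psi(s)$. Let $f(w)=\sum_{k\in\mathbb Z^3}f_ke^{w\cdot k}$ be periodic and entire. Computing $f_k$ on the torus $\operatorname{Re}w=\phi'(|k|)k/|k|$, or $\operatorname{Re}w=0$ if $k=0$, gives
$$|f(w)|\le e^{\psi(s)+C(1+s^2)}\ \text{ for all }w\quad\Longrightarrow\quad|f_k|\le e^{-\phi(|k|)+C'(1+|k|)}.\tag{2.2}$$

The Hessian of $\phi(|x|)$ is at least $c|x|^{-1/2}$. Hence for $x,y\in\mathbb R^3$, $y\ne0$,
$$\phi(|x|)-\phi(|y|)-\phi'(|y|)\frac{y}{|y|}\cdot(x-y)\ge c\,\frac{|x-y|^2}{\sqrt{|x|+|y|}}.\tag{2.3}$$
Put $\lambda(t):=t\phi'(t)=\frac32\phi(t)$. Since $\log(r/t)\le(r-t)/t$, it follows that
$$\Big(\frac rt\Big)^{\lambda(t)}e^{-\phi(r)}\le\exp\Big(-\phi(t)-c\,\frac{(r-t)^2}{\sqrt{r+t}}\Big),\qquad r\ge0,\ t>0.\tag{2.4}$$

### 2.1. A Regularized Determinant

We first construct a periodic function which vanishes exactly on the translates of $\mathcal N$. These are the zero sets of
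$$\mu_m(w):=-(w+2\pi im)\cdot(w+2\pi im),\qquad m\in\mathbb Z^3.$$
With Euler's constant $\gamma_0$, let
$$E(\mu):=\mu\exp\Big(\gamma_0-\int_0^\mu\frac{1-e^{-t}}{t}\,dt\Big).$$
This function is entire, its only zero is a simple one at $0$, and $\mu E'(\mu)/E(\mu)=e^{-\mu}$. For $\operatorname{Re}\mu>0$ the standard expansion of the exponential integral gives $E(\mu)=\exp(-\int_1^\infty e^{-t\mu}\,dt/t)$.

With $g_t(k):=(4\pi t)^{-3/2}e^{-|k|^2/(4t)}$ and any $T>0$ we define
$$\Theta(w):=\exp\Big(\tfrac23(4\pi T)^{-3/2}-\sum_{k\ne0}e^{w\cdot k}\int_0^Tg_t(k)\frac{dt}{t}\Big)\prod_{m\in\mathbb Z^3}E(T\mu_m(w)).\tag{2.5}$$
The sum and the product converge locally uniformly. Thus $\Theta$ is entire and periodic, and it stays entire after division by finitely many distinct $\mu_m$. It satisfies $\Theta(\bar w)=\overline{\Theta(w)}$. It does not depend on $T$, because Poisson summation gives
$$\frac{T\partial_T\Theta}{\Theta}=\sum_me^{-T\mu_m(w)}-\sum_kg_T(k)e^{w\cdot k}=0.$$

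**LEMMA 2.1** *For all $w\in\mathbb C^3$ we have*
$$|\Theta(w)|=e^{\psi(s)+O(1+s^2)}\prod_m\min(1,|\mu_m(w)|),\tag{2.6}$$
*and at most $C(1+s)$ factors differ from one. For $s\ge1$ the mean of $\log|\Theta(w)|$ over $\operatorname{Im}w\in[0,2\pi]^3$ is $\psi(s)+O(s^2)$.*

*Proof.* The quotient of $|\Theta|$ and the product in (2.6) extends to a positive, continuous, periodic function. So we may assume that $s$ is large, and for (2.6) that no $\mu_m(w)$ vanishes.

Write $w=su+i\theta$ with a real unit vector $u$, and choose $T=s^{-2}$. The sum over $k$ in (2.5) is bounded by $C\sum_{k\neq0}e^{s|k|-s^2|k|^2/8}=O(1)$. Further,
$$T\mu_m=\nu(\eta_m),\qquad\eta_m:=\frac{\theta+2\pi m}{s},\qquad\nu(\eta):=|\eta|^2-1-2i\,u\cdot\eta.$$
Let $d(\eta)$ be the distance from $\eta$ to the unit circle in $u^\perp$. Then $|\nu(\eta)|$ is the product of the smallest and the largest distance from $\eta$ to this circle, so $d\le|\nu|\le d(d+2)$. The function $f:=\log|E(\nu)|$ is integrable, equals $\log|\nu|+O(1)$ near the circle, and satisfies
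$$|\nabla f(\eta)|\le Ce^{-|\eta|^2/2}/d(\eta).$$

We compare $f(\eta_m)$ with the mean of $f$ over the cube of side $\ell=2\pi/s$ centred at $\eta_m$. For the indices with $d(\eta_m)>2\ell$ we have $|\mu_m|>1$, and the differences add up to at most
$$C\ell^{-2}\int_{\mathbb R^3}\frac{e^{-|\eta|^2/4}}{d(\eta)}\,d\eta=O(s^2).$$
There are $O(s)$ other indices, which proves the claim on the number of factors. For these, $|\mu_m|\le Cs$, and so
$$f(\eta_m)=\log\min(1,|\mu_m|)+O(\log s).$$
The means over their cubes add up to $O(s\log s)$. Altogether,
$$\log|\Theta(w)|=c_0s^3+\sum_m\log\min(1,|\mu_m(w)|)+O(s^2),\tag{2.7}$$
where $c_0=\frac23(4\pi)^{-3/2}+(2\pi)^{-3}\int f$. By rotation invariance $c_0$ does not depend on $u$.

To find $c_0$, let $A(s)$ be the mean of $\log|\Theta(i\pi,0,s+iy)|$ over $|y|\le\pi$. Modulo $2\pi i$, the zeros of $\Theta(i\pi,0,\cdot)$ are $\pm|(\pi+2\pi m_1,2\pi m_2)|$, one pair for each $(m_1,m_2)\in\mathbb Z^2$. Of these, $s^2/(4\pi)+O(s)$ lie in $[0,s]$. Jensen's formula in the variable $e^{s+iy}$ gives $A(s)=\psi(s)+O(s^2)$. On this line $|\mu_m|\ge2s|y+2\pi m_3|\ge|y|$, so the sum in (2.7) has mean $O(s)$. Hence $c_0=1/(12\pi)$.

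Finally, the mean of that sum over $\theta\in[0,2\pi]^3$ equals $(s/2\pi)^3\int\log\min(1,s^2|\nu|)\,d\eta$. This is $O(1)$ since $|\nu|\ge d$. □

By (2.2) we obtain real numbers $\vartheta_k$ with
$$\Theta(w)=\sum_k\vartheta_ke^{w\cdot k},\qquad|\vartheta_k|\le e^{-\phi(|k|)+C(1+|k|)}.\tag{2.8}$$
For $\zeta\in\mathcal N$ the function $t\mapsto\Theta(t\zeta)$ vanishes identically. The powers $(\zeta\cdot x)^n$ with $\zeta\in\mathcal N$ span the harmonic polynomials. Therefore
$$\sum_k\vartheta_k\,p(k)=0\quad\text{for every harmonic polynomial }p.\tag{2.9}$$

### 2.2. Interpolation from the Null Cone

Next, we use $\Theta$ as a canonical product for interpolation. Let $Q:\mathbb C^3\to\mathbb C^3$ be periodic and entire, put $q:=|Q|e^{-\psi}$, and assume that
$$q(w)\to0\quad\text{uniformly as }|\operatorname{Re}w|\to\infty.\tag{2.10}$$
With $w^{[2]}:=(w_1^2,w_2^2,w_3^2)$ we define
$$\alpha:=\sup_{\zeta\in\mathcal N}|\zeta^{[2]}\times Q(\zeta)|\,e^{-\psi(\zeta)},\qquad\beta(r):=\sup_{|\operatorname{Re}w|\ge r}q(w).$$
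In our application the magnetic field will bound $\alpha$. The task is to bound all of $q$.

Let $r$ be large. We work on complex lines
$$w(t)=i\theta+t\omega,\qquad\omega=u+iu',$$
with $\theta\in\mathbb R^3$ and orthonormal $u,u'\in\mathbb R^3$. With $\xi_m:=\theta+2\pi m$ we have
$$|\operatorname{Re}w(t)|=|t|,\qquad\mu_m(w(t))=|\xi_m|^2-2it\,\omega\cdot\xi_m.$$
Let $I:=\{m:|\xi_m|\le8r\}$. We need two cases, each with an exceptional set $Z\subset I$:

(a) $\operatorname{dist}(\theta,2\pi\mathbb Z^3)\ge r^{-4}$, and $Z$ is empty;

(b) $\theta=0$, and $Z$ consists of the $O(r)$ points of $I$ on the coordinate axes.

We call $\omega$ *admissible* if $|\omega\cdot v|\ge r^{-8}|v|$ for each of the $O(r^6)$ vectors
$$v=\xi_m,\qquad v=\xi_m\times e_l,\qquad v=\frac{\xi_m}{|\xi_m|^2}-\frac{\xi_n}{|\xi_n|^2},$$
where $m,n\in I\setminus Z$ and $e_1,e_2,e_3$ is the standard basis. For $m\in I\setminus Z$ the function $\mu_m(w(t))$ then has the single zero
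$$t_m=\frac{|\xi_m|^2}{2i\,\omega\cdot\xi_m}.$$

**LEMMA 2.2** *In cases (a) and (b), for admissible $\omega$,*
$$\max_{|t|\le r}q(w(t))\le e^{Cr^2}\Big(\beta(r)+\max_{m\in I\setminus Z,\ |t_m|\le3r}q(w(t_m))\Big).$$

*Proof.* For real $v$ we have $|\omega\cdot v|\le|v|$, so $|t_m|\ge|\xi_m|/2$. The third vector in the list above has length $|\xi_m-\xi_n|/(|\xi_m||\xi_n|)$. Hence for distinct $m,n\in I\setminus Z$,
$$|t_m-t_n|=|t_mt_n|\,|t_m^{-1}-t_n^{-1}|\ge r^{-8},\qquad r^{-12}\le\frac{|\mu_m(w(t))|}{|t-t_m|}\le16r.\tag{2.11}$$

Let $F(t)$ be the value at $w(t)$ of the entire function $\Theta/\prod_{m\in Z}\mu_m$. For $|t|\le3r$ we have $|\mu_m|\ge1$ if $m\notin I$, and $|\mu_m|\le Cr^2$ if $m\in Z$. Dividing (2.6) by $\prod_{m\in Z}|\mu_m|$ and using continuity in $\mathbb C^3$, we get
$$|F(t)|=e^{\psi(|t|)+O(r^2)}\prod_{m\in I\setminus Z}\min(1,|\mu_m(w(t))|),\qquad|t|\le3r.$$
At most $Cr$ factors differ from one. So the zeros of $F$ in $|t|<3r$ are the $t_m$ lying there, and (2.11) gives
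$$|F'(t_m)|\ge e^{\psi(|t_m|)-Cr^2},\qquad|F(t)|+\Big|\frac{F(t)}{t-t_m}\Big|\le e^{\psi(|t|)+Cr^2}.$$

Since $I$ has $O(r^3)$ elements, some $r'\in(2r,3r)$ has distance at least $r^{-3}$ from every $|t_m|$. On $|t|=r'$ we then have $|F|\ge e^{\psi(r')-Cr^2}$. The residue theorem yields
$$Q(w(t))=\sum_{|t_m|<r'}\frac{F(t)\,Q(w(t_m))}{F'(t_m)(t-t_m)}+\frac{F(t)}{2\pi i}\int_{|\tau|=r'}\frac{Q(w(\tau))}{F(\tau)(\tau-t)}\,d\tau,$$
and the statement follows by inserting these bounds. □

**THEOREM 2.3** *There are absolute constants $r_0,C$ such that every periodic entire $Q$ with (2.10) satisfies*
$$\sup_{\mathbb C^3}q\le e^{Cr^2}(\alpha+\beta(r)),\qquad r\ge r_0.$$

*Proof.* Let $S$ and $S_{\mathcal N}$ be the suprema of $q$ on $\mathbb C^3$ and on $\mathcal N$. Both are attained, by (2.10), periodicity and the identity $|\zeta|=\sqrt2|\operatorname{Re}\zeta|$ on $\mathcal N$. A maximum point can be written as $w_0=i\theta+t_0\omega_0$ with $t_0=|\operatorname{Re}w_0|$, and with $\theta=0$ in the case of $S_{\mathcal N}$. If $t_0>r$, the maximum is at most $\beta(r)$. So we assume $t_0\le r$.

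*Moving to an admissible line.* Suppose that we are in case (a) for $S$, or in case (b) for $S_{\mathcal N}$. For real $v$ we have $|\omega\cdot v|=|(u\times u')\times v|$. Hence the normals $u\times u'$ of inadmissible $\omega$ cover an area $O(r^6r^{-16})$ of the unit sphere. This is less than the area of a cap of radius $r^{-4}$. Thus $\omega=e^{\tau_0A}\omega_0$ is admissible for some real skew matrix $A$ of norm one and some $0\le\tau_0\le r^{-4}$.

For complex $|\tau|\le r^{-3}$ put $w_\tau:=i\theta+t_0e^{\tau A}\omega_0$. Then $|w_\tau-w_0|\le Cr^{-2}$, so $\psi(w_\tau)\le\psi(w_0)+C$. In case (b) the point $w_\tau$ stays in $\mathcal N$. In both cases maximality gives $|Q(w_\tau)|\le C|Q(w_0)|$. By the Schwarz lemma, $|Q(w_{\tau_0})-Q(w_0)|\le C|Q(w_0)|/r$. Since $\psi(w_{\tau_0})=\psi(w_0)$, we obtain
$$q(i\theta+t_0\omega)\ge\tfrac12q(w_0).\tag{2.12}$$

*From the cone to the whole space.* We claim that
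$$S\le e^{Cr^2}(S_{\mathcal N}+\beta(r)).\tag{2.13}$$
In case (a) this follows from (2.12) and Lemma 2.2, since $w(t_m)+2\pi im\in\mathcal N$. Otherwise we may assume $|\theta|<r^{-4}$ by periodicity. If $\theta=0$, then $S=S_{\mathcal N}$. If not, the same Schwarz argument with $w_\tau=w_0-i\tau\theta/|\theta|$ gives $S\le2q(t_0\omega_0)\le2S_{\mathcal N}$.

*The estimate on the cone.* In case (b) let $m\in I\setminus Z$ and $|t_m|\le3r$. Both $\zeta:=t_m\omega$ and $\zeta':=\zeta+i\xi_m$ lie in $\mathcal N$. The functions $Q$ and $\psi$ take the same values at these two points, so $\alpha$ bounds two cross products of the same vector $Q(\zeta)$.

Let $z:=\zeta\times\zeta'$. Expanding $z_1z_2$, and using $\zeta_3^2=-\zeta_1^2-\zeta_2^2$ and the same relation for $\zeta'$, we find
$$z_1z_2=(\zeta\cdot\zeta')(\zeta_1\zeta_2'+\zeta_2\zeta_1').$$
Here $\zeta\cdot\zeta'=|\xi_m|^2/2\in(0,32r^2]$. Multiplication by $z_3$ gives
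$$(\zeta^{[2]}\times\zeta'^{[2]})_3=\frac{z_1z_2z_3}{\zeta\cdot\zeta'}.$$
We have $z_l=it_m\,\omega\cdot(\xi_m\times e_l)$. Since $m$ lies on no axis, admissibility gives $|z_l|\ge r^{-8}$. Therefore $|\zeta^{[2]}\times\zeta'^{[2]}|\ge cr^{-26}$.

For $v,v',Q\in\mathbb C^3$ the identity
$$(v\times v')Q^T+(v'\times Q)v^T+(Q\times v)v'^T=\big(v\cdot(v'\times Q)\big)\,\mathrm{Id}$$
implies $|v\times v'||Q|\le2|v||v'\times Q|+|v'||v\times Q|$. We take $v=\zeta^{[2]}$ and $v'=\zeta'^{[2]}$, which have norm $O(r^2)$, and obtain $q(\zeta)\le Cr^{28}\alpha$. Now (2.12) and Lemma 2.2 give $S_{\mathcal N}\le e^{Cr^2}(\alpha+\beta(r))$. Together with (2.13) this proves the theorem. □

## 3. Magnetic Tomography on Wire Networks

We now introduce the networks and relate their fields to Section 2. For the modelling we refer to [12] and [6].

The *wire* $\gamma=(k,l)$, with $k\in\mathbb Z^3$ and $l\in\{1,2,3\}$, is the segment from $hk$ to $h(k+e_l)$. A *current* $J$ assigns a real number $J_\gamma=J_l(k)$ to each wire. It defines the vector measure $j$ which equals $J_l(k)e_l$ times arc length on $\gamma$. We call $J$ *closed* if Kirchhoff's node law holds everywhere, that is, if $\nabla\cdot j=0$. For finitely many wires the field is
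$$H(x)=(WJ)(x)=\nabla\times\int\Phi(x-y)\,dj(y),\qquad\Phi(x)=\frac1{4\pi|x|}.$$
The field for mesh size $h$ is $h^{-1}H(x/h)$, where $H$ is the field for mesh size one. We therefore take $h=1$ until Section 4.3.

Let $B_t$ be the open ball of radius $t$ about the origin, and let $\|H\|_{(t)}$ be the norm in $L^2(\partial B_t)^3$. For $|y|<|x|$ the Legendre expansion reads
$$\Phi(x-y)=\frac1{4\pi}\sum_{n\ge0}\frac{Z_n(x/|x|,y)}{|x|^{n+1}},\qquad|Z_n|\le|y|^n.\tag{3.1}$$
Here $Z_n$ is a harmonic polynomial in $y$ and a spherical harmonic of degree $n$ in $x/|x|$. Outside a ball containing the wires we obtain the multipole expansion $H=\sum_nH_n$ with
$$H_n(x)=-\frac{\int\nabla_yZ_n\times dj(y)}{4\pi|x|^{n+1}},\qquad|H_n(x)|\le\frac C{|x|}\sum_{k,l}|J_l(k)|\Big(\frac{|k|+2}{|x|}\Big)^n.\tag{3.2}$$
The bound follows from the gradient estimate for harmonic functions on unit balls. The $H_n$ are orthogonal on each sphere $\partial B_t$, and $\|H_n\|_{(t)}$ is proportional to $t^{-n}$.

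Suppose that $J$ decays faster than every exponential, and put $\hat j(w):=\int e^{w\cdot y}\,dj(y)$. Then
$$Q_l(w):=w_l\,\hat j_l(w)=(e^{w_l}-1)\sum_kJ_l(k)e^{w\cdot k}\tag{3.3}$$
is periodic and entire. We have $(w^{[2]}\times Q)_3=w_1w_2(w\times\hat j)_3$, and similarly for the other components. Hence
$$|w^{[2]}\times Q(w)|\le|w|^2\,|w\times\hat j(w)|.\tag{3.4}$$

**DEFINITION 3.1 (Silent Currents)** *A current which decays faster than every exponential is called* silent *if all its multipoles vanish, that is, if $\int\nabla p\times dj=0$ for every harmonic polynomial $p$. Equivalently, $\zeta\times\hat j(\zeta)=0$ on $\mathcal N$.*

*Example.* Let $L_k$ be the unit current around the square with corners $k$, $k+e_1$, $k+e_1+e_2$, $k+e_2$. With the coefficients (2.8) we define the closed current
$$J^*:=\sum_k\vartheta_kL_k.$$
Its transform $\hat j$ is $\Theta$ times the transform of $L_0$, so $J^*$ is silent. It is not zero, because
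$$\sum_kJ_1^*(k)e^{w\cdot k}=(1-e^{w_2})\Theta(w).\tag{3.5}$$
No silent current has a better decay constant.

**THEOREM 3.2** *There is a nonzero closed silent current with*
$$|J_l(k)|\le\exp\big(-\kappa|k|^{3/2}+C(1+|k|)\big).\tag{3.6}$$
*Every silent current with $|J_l(k)|=O(\exp(-\kappa'|k|^{3/2}))$ for some $\kappa'>\kappa$ is zero.*

*Proof.* By (2.8) the current $J^*$ satisfies (3.6). For the second statement choose $\kappa<\kappa''<\kappa'$. From (2.1) we get $s|k|-\kappa''|k|^{3/2}\le(\kappa/\kappa'')^2\psi(s)$. Hence the function (3.3) satisfies $q=O(e^{-\varepsilon\psi})$ for some $\varepsilon>0$. By (3.4) we have $\alpha=0$. Letting $r\to\infty$ in Theorem 2.3 gives $Q=0$, and so $J=0$. □

## 4. Classification of Wire Currents

In this section we make both halves of Theorem 3.2 quantitative for finite networks. We then read off the distance between the image classes.

### 4.1. Currents with a Small Field

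We cut off $J^*$ and put $J^{(t)}:=\sum_{|k|\le t}\vartheta_kL_k$. This current is closed and lies in $B_{t+2}$.

**LEMMA 4.1** *For $t\ge1$ and $|x|\ge t+4$ we have $|(WJ^{(t)})(x)|\le e^{-\phi(t)+Ct}$.*

*Proof.* Let $\lambda=\lambda(t)$. We use (2.4) and (2.8), treating $|k|\le2t$ and $|k|>2t$ separately, to obtain
$$\sum_k|\vartheta_k|(|k|/t)^\lambda\le e^{-\phi(t)+Ct}=:\delta.$$
Consider $b_n:=\sum_{|k|\le t}\vartheta_kZ_n(x/|x|,k)$. For $n\ge\lambda$ we get $|b_n|\le\delta t^n$ directly. By (2.9), $-b_n$ equals the same sum over $|k|>t$, which gives $|b_n|\le\delta t^n$ for $n<\lambda$ as well.

By (3.1), the potential $U(x):=\sum_{|k|\le t}\vartheta_k\Phi(x-k)$ therefore satisfies $|U|\le\delta$ for $|x|\ge t+1$. Hence $|\nabla U|\le C\delta$ for $|x|\ge t+2$. The claim follows from $(WJ^{(t)})(x)=\oint_{L_0}\nabla U(x-y)\times dy$. □

**LEMMA 4.2** *Let $D$ be sufficiently large and let $\gamma=(k,l)$ be a wire.*

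*(i) There is a closed current in $k+B_D$ with $J_\gamma=\max_{\gamma'}|J_{\gamma'}|=1$ whose field is at most $e^{-\phi(D)+CD}$ outside $k+B_D$.*

*(ii) If $|k|\le D-2$, there is a closed current in $B_D$ with $J_\gamma=1$ whose field outside $B_D$ is at most*
$$\exp\big(-\phi(D)+\phi(|k|)+CD^{5/4}\big).$$

*Proof.* (i) The modulus of $J^*$ attains its maximum on some wire $\gamma_*$. The current $J^{(t)}$ agrees with $J^*$ on wires starting in $\overline B_{t-1}$, and its other entries tend to zero uniformly as $t\to\infty$. So for large $t$ it has the same maximum on $\gamma_*$. We take $t=D-C$, move $\gamma_*$ to $\gamma$ by a symmetry of the lattice, normalize, and apply Lemma 4.1.

(ii) By symmetry we may take $l=1$. We first show that there is $k'\in\mathbb Z^3$ with
$$|k'-k|\le CD^{3/4},\qquad|J_1^*(k')|\ge\exp\big(-\phi(|k|)-CD^{5/4}\big).\tag{4.1}$$
For bounded $r:=|k|$, any fixed $k'$ with $J^*_1(k')\neq0$ will do. For large $r$ put $s=\phi'(r)$ and $\sigma=sk/r$. On the torus $\operatorname{Re}w=\sigma$ the mean of $\log|1-e^{w_2}|$ is nonnegative. So (3.5) and the last statement of Lemma 2.1 give
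$$\sum_n|J_1^*(n)|\,e^{\sigma\cdot n-\psi(s)}\ge e^{-Cr}.\tag{4.2}$$
Note that $\psi(s)=\sigma\cdot k-\phi(r)$. By (2.3) and (3.6), a term with $|n-k|=\Delta$ is at most
$$\exp\Big((r+\Delta)\Big(C-c\,\frac{\Delta^2}{(r+\Delta)^{3/2}}\Big)\Big).$$
The fraction increases with $\Delta$, and it is at least $A^2/3$ at $\Delta=Ar^{3/4}\le r$. For a large fixed $A$, the terms with $\Delta>Ar^{3/4}$ thus contribute less than half of the right side of (4.2). One of the $O(r^{9/4})$ other terms is then at least $e^{-Cr}$, with a larger $C$. Since $s\Delta\le Cr^{5/4}$ for this term, (4.1) follows.

Now put $t:=D-|k-k'|-4$, so that $\phi(t)\ge\phi(D)-CD^{5/4}$. If $|k'|\le t-1$, we translate $J^{(t)}$ by $k-k'$, divide by $J_1^*(k')$ and use Lemma 4.1. Otherwise $|k|\ge D-CD^{3/4}$, and $\phi(D)-\phi(|k|)\le CD^{5/4}$. In that case the single loop $L_k$ suffices, since its field is bounded outside $B_D$. □

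### 4.2. Lower Bounds for the Field

The next two estimates hold for all currents, closed or not.

**LEMMA 4.3** *If $t$ is sufficiently large and $J$ is a current on the wires in $B_t$, then*
$$|J_l(k)|\le\|H\|_{(t)}\exp\big(\phi(t)-\phi(|k|)+Ct\big).$$

*Proof.* The exterior Poisson formula gives $|H|\le Ct\|H\|_{(t)}$ for $t+1\le|x|\le t+2$. Let $\chi$ be a smooth cutoff function which equals one on $B_{t+1}$, vanishes outside $B_{t+2}$, and has first and second derivatives bounded by $C$. Since $-\Delta H=\nabla\times j$, we have
$$\zeta\times\hat j(\zeta)=\int H(x)\,\Delta\big(\chi(x)e^{\zeta\cdot x}\big)\,dx.$$
For $\zeta\in\mathcal N$ the exponential is harmonic, so only the shell $t+1\le|x|\le t+2$ contributes. With (3.4) we obtain $|\zeta^{[2]}\times Q(\zeta)|\le Ct^3\|H\|_{(t)}e^{(t+5)s}$. By (2.1),
$$\alpha\le\|H\|_{(t)}e^{\phi(t)+Ct}.$$

The function $Q$ has $O(t^3)$ Fourier coefficients, all with index in $B_t$, so (2.10) holds. Each coefficient is bounded by $S:=\sup q$. Choose $r=10\sqrt t$. For $s\ge r$ we have $\psi(s)\ge2ts$, and hence
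$$\beta(r)\le Ct^3S\,e^{-10t^{3/2}}.$$
For large $t$ the term $e^{Cr^2}\beta(r)$ in Theorem 2.3 is therefore at most $S/2$. This gives $S\le\|H\|_{(t)}e^{\phi(t)+Ct}$.

It remains to divide $Q_l$ by $e^{w_l}-1$. This factor is bounded below outside the unit discs about $2\pi i\mathbb Z$. Inside these discs we use the maximum principle in $w_l$. Thus $|\sum_kJ_l(k)e^{w\cdot k}|\le CSe^{\psi(s+2)}$, and (2.2) completes the proof. □

For distant sensors the estimate can be improved, because it forces much of the field into multipoles of bounded degree.

**LEMMA 4.4** *If $D$ is sufficiently large, $D'>D$, and $J$ is a current on the wires in $\overline B_D$, then*
$$|J_l(k)|\le\|H\|_{(D')}\exp\Big(\big(\phi(D)+CD^{5/4}\big)\Big(1+\frac32\log\frac{D'}D\Big)-\phi(|k|)\Big).$$

*Proof.* Let $t=D+AD^{3/4}\le2D$ with a constant $A\geq1$, and let $\lambda=\lambda(t)$. We insert Lemma 4.3 into (3.2) and apply (2.4) with $r=|k|+2\le D+2$. For $n\ge\lambda$ and large $D$ this gives
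$$\|H_n\|_{(t)}\le\|H\|_{(t)}\,e^{CD-cA^2D}\Big(\frac{D+2}t\Big)^{n-\lambda},$$
with $c,C$ independent of $A$. For a large fixed $A$, the multipoles with $n<\lambda$ therefore carry at least half of $\|H\|_{(t)}^2$. If $D'\ge t$, it follows that
$$\|H\|_{(t)}\le2(D'/D)^\lambda\|H\|_{(D')}.$$
If $D<D'<t$, the same inequality holds because the norm does not increase with the radius. We combine it with Lemma 4.3, and use $\lambda=\frac32\phi(t)$ and $\phi(t)\le\phi(D)+CD^{5/4}$. □

### 4.3. The Distance between the Image Classes

We return to mesh size $h$. Let the cell be a bounded domain $\Omega$. Let $X_h$ be the space of closed currents on the wires in $\overline\Omega$, with the Euclidean norm $|J|$. The currents with a prescribed feed form an affine space $J^0+X_h$. In analogy with [9, (4.15)], for a wire $\gamma$ which lies on a closed loop we consider the classes
$$C^{(1)}:=\{J\in J^0+X_h:\ J_\gamma\ge\rho\},\qquad C^{(2)}:=\{J\in J^0+X_h:\ J_\gamma\le\rho-\epsilon\}.$$
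Their images in a Hilbert space $Y$ of measurements have distance $\epsilon\tilde\rho_h(\gamma)$, where
$$\tilde\rho_h(\gamma):=\min\{\|WJ\|_Y:\ J\in X_h,\ J_\gamma=1\}.$$
A separating hyperplane classifies correctly under all data errors smaller than $\epsilon\tilde\rho_h(\gamma)/2$. At that error level the same data can arise from both classes, so no algorithm can do better. We write $\sigma_h$ for the smallest singular value of $W:X_h\to Y$, and note that $\sigma_h\le\tilde\rho_h(\gamma)$.

**THEOREM 4.5** *Let $0<a\le b<R\le R_0$, let $B_a\subset\Omega\subset B_b$, and let $Y=L^2(\partial B_R)^3$. There are $C,h_0>0$, depending only on $a,b,R_0$, with the following property. For $h\le h_0$ and every wire $\gamma$ whose initial point $x$ satisfies $|x|\le a-2h$,*
$$h^{3/2}\log\frac1{\tilde\rho_h(\gamma)}\ \ge\ \kappa\big(a^{3/2}-|x|^{3/2}\big)-Ch^{1/4},\tag{4.3}$$
$$h^{3/2}\log\frac1{\tilde\rho_h(\gamma)}\ \le\ \kappa\big(b^{3/2}-|x|^{3/2}\big)+2\sqrt\pi\,b^{3/2}\log\frac Rb+Ch^{1/4}.\tag{4.4}$$
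*The same bounds with $x=0$ hold for $\sigma_h$. In particular, if $\Omega=B_a$ and $R=R(h)\downarrow a$, then*
$$\tilde\rho_h(\gamma)=\exp\Big(-\frac{4\sqrt\pi}3\,\frac{a^{3/2}-|x|^{3/2}+o(1)}{h^{3/2}}\Big),\qquad h\to0,$$
*uniformly for these wires.*

*Proof.* We rescale to mesh size one. Then (4.3) follows from Lemma 4.2(ii) with $D=a/h$, and (4.4) follows from Lemma 4.4 with $D=b/h$ and $D'=R/h$. Passing from the maximum norm of the field to the norm of $Y$ costs only a power of $h$.

For $\sigma_h$, the analogue of (4.3) follows from $\sigma_h\le\tilde\rho_h(\gamma)$ with $x=0$. The analogue of (4.4) follows because Lemma 4.4 bounds each of the $O(h^{-3})$ entries of $J$. □

*Remark.* For $\sigma_h$ a logarithmic term in $R$ is necessary, as the usual counting argument shows. The dimension of the closed currents in $B_a$ is at least the number of wires minus the number of nodes, which is $(8\pi/3+o(1))(a/h)^3$. Their exterior fields are gradients of harmonic functions, so $H_0=\dots=H_n=0$ amounts to at most $n^2$ linear conditions. For fixed $R$, (3.2) then gives
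$$\liminf_{h\to0}\,h^{3/2}\log\frac1{\sigma_h}\ge\sqrt{2/3}\cdot2\sqrt\pi\,a^{3/2}\log\frac Ra.$$

The order of the exponent persists for the box and the partial measurements considered in [9].

**THEOREM 4.6** *Let $\Omega$ be a bounded convex domain, and let $G$ be a smooth bounded domain containing $\overline\Omega$. Let $\Lambda\subset\partial G$ be relatively open and nonempty, and let $Y=L^2(\Lambda)^3$. For each compact set in $\Omega$ there are $c,C>0$ such that, for small $h$ and all wires $\gamma$ in this set,*
$$e^{-Ch^{-3/2}}\le\sigma_h\le\tilde\rho_h(\gamma)\le e^{-ch^{-3/2}}.$$

*Proof.* The last inequality follows from Lemma 4.2(i).

For the first we use the interior stability of the Cauchy problem [1, Theorem 1.7] in the following form. Let $U\in H^1(V)$ be harmonic in a bounded domain $V$, with $\|U\|_{L^2(V)}\le E_0$. Suppose that its Cauchy data on a smooth open portion $\Sigma$ of $\partial V$ have norm at most $\eta$ in $H^{1/2}(\Sigma)\times H^{-1/2}(\Sigma)$. Then for $V'\Subset V$ we have $\|U\|_{L^2(V')}\le C\eta^\tau(E_0+\eta)^{1-\tau}$, where $C$ and $\tau\in(0,1)$ depend only on the geometry.

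Fix $R$ with $\overline G\subset B_R$. We obtain $V$ from $B_{R+1}$ by removing a thin closed neighbourhood of $\overline\Omega$ and a small closed body whose boundary contains a disc $\Sigma\subset\Lambda$. For $J\in X_h$ the field is free of curl and divergence in the simply connected exterior of $\overline\Omega$. Thus $H=\nabla U$ there, with $U$ harmonic and of mean zero on $\Sigma$. By Poincaré's inequality we can take $\eta=C\|H\|_Y$, and the Biot–Savart integral gives $E_0+\eta\le Ch^{-1/2}|J|$. Lemma 4.3 and interior estimates near $\partial B_R$ now yield
$$|J|\le e^{Ch^{-3/2}}\|H\|_{L^2(\partial B_R)}\le e^{C'h^{-3/2}}\|H\|_Y^\tau\,|J|^{1-\tau},$$
which proves the claim. □

The current from Lemma 4.2(i) has its largest entry on $\gamma$. So the upper bound in Theorem 4.6 remains valid under physical bounds on the individual currents, provided that some current with $J_\gamma=\rho$ meets these bounds with slack $\epsilon$.

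## 5. On the Rate of Instability of Fisher's Linear Discriminant

Up to now the field was known on a surface. We finally pass to points $x_1,\dots,x_M\in\partial B_R$, and write $\mathbf WJ\in\mathbb R^{3M}$ for the vector of field values. We fix $a\le b<R$ with $B_a\subset\Omega\subset B_b$. Injectivity of $\mathbf W$ on $X_h$ requires $M\ge ch^{-3}$. The next lemma shows that this order suffices to retain the estimates of Section 4.

**LEMMA 5.1** *There is $c_1=c_1(b,R)>0$ such that the following holds for small $h$. If every point of $\partial B_R$ is within the angle $c_1h^{3/2}$ of a measurement point, then*
$$\max_{\partial B_R}|WJ|\le4\max_m|(WJ)(x_m)|,\qquad J\in X_h.$$

*Proof.* Normalize $\max_{\partial B_R}|H|=1$. Lemma 4.4 gives $|J|\le e^{Ch^{-3/2}}$. By (3.2), there is a degree $n\le Ch^{-3/2}$, independent of $J$, for which $P:=H_0+\dots+H_n$ satisfies $|H-P|\le1/8$ on $\partial B_R$.

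On great circles $P$ is a trigonometric polynomial of degree at most $n$. By Bernstein's inequality, $|P|\ge\frac12\max|P|\ge7/16$ within the angle $1/(2n)$ of a maximum point. For small $c_1$ this cap contains a measurement point, and there $|H|\ge5/16$. □

Consider two classes of training currents in $J^0+X_h$. Let $\mathbf S_F^{(J)}$ be their within-class scatter matrix, that is, the sum of the two sample covariance matrices. For exact data the scatter matrix of the fields is
$$\mathbf S_F^{(H)}=\mathbf W\mathbf S_F^{(J)}\mathbf W^T,$$
compare [9, (5.36)]. Its rank is at most $\dim X_h$, so we use the Moore–Penrose inverse $(\mathbf S_F^{(H)})^+$ and its spectral norm.

**THEOREM 5.2** *Fix $p>3$. Assume that the measurement points satisfy the condition of Lemma 5.1, that $M\le h^{-p}$, and that the eigenvalues of $\mathbf S_F^{(J)}$ on $X_h$ lie in $[h^p,h^{-p}]$. Then, with $C=C(a,b,R,p)$ and for small $h$,*
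$$2\kappa a^{3/2}-Ch^{1/4}\le h^{3/2}\log\big\|(\mathbf S_F^{(H)})^+\big\|\le2\kappa b^{3/2}+4\sqrt\pi\,b^{3/2}\log\frac Rb+Ch^{1/4}.$$
*In particular, if $M$ is of the order $h^{-3}$, the norm lies between $e^{c\sqrt M}$ and $e^{C\sqrt M}$.*

*Proof.* Let $\sigma$ be the smallest singular value of $\mathbf W$ on $X_h$. Lemma 5.1 gives $\sigma\ge c\sigma_h$, with $\sigma_h$ as in Theorem 4.5. Lemma 4.2(i), applied to a wire at the origin, bounds a field in the maximum norm. Since $M\le h^{-p}$, it gives $\sigma\le\exp(-\phi(a/h)+C/h)$.

The nonzero eigenvalues of $\mathbf S_F^{(H)}$ are the squared singular values of $\mathbf W(\mathbf S_F^{(J)})^{1/2}$ on $X_h$. The smallest of them therefore lies between $h^p\sigma^2$ and $h^{-p}\sigma^2$. The statement now follows from Theorem 4.5. □
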